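# Minimax estimation of sufficient summary plots when predictors outnumber observations

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A sufficient summary plot displays the joint distribution of a response and its sufficient predictors. We determine how well this distribution can be estimated when the number of predictors $p$ is at least the sample size $n$. We assume a seed that covers the central subspace, bounded fourth moments, and an unknown predictor covariance matrix $\Sigma$ with eigenvalues bounded away from zero and infinity. Normality, sparsity and smoothness of the link are not assumed. For the least squares seed and a $\Sigma$-envelope of dimension at most a fixed $u$, the minimax risk in bounded Lipschitz distance has order $\min[1,\{(p/n)^u/\log n\}^{1/2}]$. Uniformly consistent estimation is therefore possible if and only if $p=o\{n(\log n)^{1/u}\}$. We also find the rate when linear combinations of the predictors have tails of order $\exp(-|x|^\alpha)$, $0<\alpha\le2$. The threshold is unchanged for $\alpha<1$. At $\alpha=1$ it jumps to $p=n^{1+o(1)}$ and ceases to depend on $u$. The upper bounds extend to seeds of any fixed dimension that involve at most $u$ eigenspaces of $\Sigma$. The estimator inverts no matrix, but we do not claim that it is computationally efficient.

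*Some key words:* Central subspace; Moment problem; Partial least squares; $\Sigma$-envelope; Termination index; U-statistic.

## 1. INTRODUCTION

Sufficient dimension reduction studies the regression of a response $Y$ on $X\in\mathbb R^p$ in two stages. The first finds a basis $\beta$ of the central subspace $S_{Y|X}$, the smallest subspace for which $Y$ and $X$ are independent given $W=\beta^TX$. The second examines a plot of $Y$ against $W$. This sufficient summary plot shows curvature, heteroscedasticity and class separation before any model is chosen, and it is a principal reason for carrying out the reduction (Li, 1991; Cook, 1998).

Cook, Li & Chiaromonte (2007) extended the first stage to regressions with $n<p$. They replaced the inverse of $\Sigma=\operatorname{var}(X)$ by its powers, applied to a seed matrix. Their iteration terminates on reaching the $\Sigma$-envelope of $S_{Y|X}$, and it includes partial least squares (Helland, 1990; Cook, Helland & Su, 2013). They suggested that success might depend more on the dimensions of the central subspace and its envelope than on $p$, and they left asymptotic analysis with growing $p$ open.

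For the first stage, later results were negative. Without further structure, partial least squares and sliced inverse regression need $p/n\to0$ (Chun & Keleş, 2010; Lin, Zhao & Liu, 2018), and minimax bounds show that other methods do too (Lin et al., 2021). Consistency can be restored by sparsity, or by information that accumulates with $p$ (Cook, Forzani & Rothman, 2012; Cook & Forzani, 2019).

The object of the second stage, however, is a distribution on a space of fixed dimension, and it may be estimable when $\beta$ is not. The closest result we know is that of Sawaya, Uematsu & Imaizumi (2024). For normal predictors, a smooth monotone single-index link and $p/n$ tending to a constant, they estimated the link at a logarithmic rate. Their method treats a fitted index as the true index plus normal error, following Bellec (2022), and then deconvolves. Kong & Valiant (2018) estimated one feature of the plot, the linearly explained variance, with $n=o(p)$ and unknown $\Sigma$; see also Verzelen & Gassiat (2018). For a different target, the prior distribution of regression coefficients, Fan et al. (2026) found the threshold $n=p^{1-o(1)}$.

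We obtain the minimax rate for the whole plot, for every $p\ge n$, when $\Sigma$ is well conditioned and the predictor distribution is restricted only through its moments and tails. The upper bounds hold for seeds of any fixed dimension, and they are matched by lower bounds for the least squares seed. The answer gives the termination index of Cook et al. (2007) a statistical meaning. If the predictors may have tails heavier than exponential, each further iteration needed in the population multiplies the minimax error by a factor of order $(p/n)^{1/2}$, until that error is of order one. No method can avoid this cost, whether or not it is iterative. If the tails are exponential or lighter, the index has no effect on the threshold for consistency.

We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector, matrix or tensor. The bounded Lipschitz distance $\operatorname{dist}(\mu,\mu')$ is the supremum of $|\int f\,d\mu-\int f\,d\mu'|$ over $1$-Lipschitz functions with $|f|\le1$; it metrizes weak convergence. Positive constants $c$ and $C$ may change from line to line and never depend on $n$ or $p$. The relation $a\asymp b$ means $cb\le a\le Cb$.

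## 2. POPULATION-LEVEL SETTING AND MAIN RESULTS

### 2.1. Seeds and summary plots

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where $E(X)=0$ and $p\ge n$. For a known function $T:\mathbb R\to\mathbb R^d$, put
$$\nu=E\{XT(Y)^T\},\qquad \beta=\Sigma^{-1}\nu,\qquad W=\beta^TX .$$
The choice $d=1$, $T(y)=y$ gives the least squares seed, and slice indicators give seeds of the inverse regression type. Our target is the distribution $\mu$ of $(Y,W)$.

Fix $M\ge3$, $\alpha\in[0,2]$ and $u\in\{1,2,\ldots,\infty\}$. Let $\mathcal P(\alpha,u)$ be the class of regressions that satisfy the following conditions.

*Condition 1.* The eigenvalues of $\Sigma$ lie in $[1/M,M]$, $E|Y|\le M$, $E\|T(Y)\|^4\le M$, and $E(a^TX)^4\le M$ for every unit vector $a$.

*Condition 2.* If $\alpha>0$, then $E\exp(|a^TX/M|^\alpha)\le M$ for every unit vector $a$. Nothing is required if $\alpha=0$.

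*Condition 3.* The central subspace exists and equals $\operatorname{span}(\beta)$. At most $u$ eigenspaces of $\Sigma$ fail to be orthogonal to it.

The first part of Condition 3 is the coverage condition of Cook et al. (2007). When $d=1$, the number of eigenspaces in the second part is the dimension of the $\Sigma$-envelope. It also equals their termination index, the least $j$ for which $\beta\in\operatorname{span}(\nu,\Sigma\nu,\ldots,\Sigma^{j-1}\nu)$, and so it is the population number of partial least squares components.

The minimax risk is
$$\mathcal R(\alpha,u)=\inf_{\hat\mu}\ \sup_{\mathcal P(\alpha,u)}E\{\operatorname{dist}(\hat\mu,\mu)\}.$$

### 2.2. The usual sample plot

Plotting the response against fitted values does not estimate $\mu$ when $p/n$ is large. Take the least squares seed, with data matrix $\mathbb X$ and response vector $y$, and put $G=\mathbb X\mathbb X^T/\operatorname{tr}(\Sigma)$. After any number of iterations, the fitted vector $\hat w$ is the projection of $y$ on to a subspace containing $Gy$. Hence
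$$\|\hat w-y\|\le\|G-I\|_{\rm op}\|y\|.$$
For normal predictors satisfying Condition 1, $\|G-I\|_{\rm op}=O_p\{(n/p)^{1/2}\}$, an instance of the geometry described by Hall, Marron & Neeman (2005). The sample plot thus approaches a straight line, whatever the regression.

The simulations of Cook et al. (2007) illustrate the difficulty. With $n=100$ and $p=500$, they report correlations of $0.952$ to $0.963$ between the fitted and true sufficient predictors. In their linear model, the response itself has correlation $1.09^{-1/2}=0.958$ with $W$.

### 2.3. The minimax rate

For finite $u$, define
$$L=\log n,\qquad \sigma^2=(p/n)^u,$$
and, when $\alpha\ge1$,
$$z=\sigma^2L^{1-2/\alpha},\qquad K=L/\log(e+z).$$
Let
$$\psi_\alpha(x)=\begin{cases}1,&0\le\alpha<1,\\ 1/\log(e+x),&\alpha=1,\\ (1+x)^{1/\alpha-1},&1<\alpha\le2,\end{cases}\qquad\quad
\epsilon(\alpha,u)=\min\{\sigma L^{-1/2},\ \psi_\alpha(K)\}.\tag{1}$$
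For $\alpha<1$ the second entry of the minimum is $1$, and $K$ is not needed.

**THEOREM 1.** *Let $p\ge n\ge2$, $0\le\alpha\le2$ and $u<\infty$.*

(i) *For every $d$ and $T$, $\mathcal R(\alpha,u)\le C\epsilon(\alpha,u)$, where $C$ depends only on $\alpha,u,d$ and $M$.*

(ii) *For the least squares seed, $\mathcal R(\alpha,u)\ge c\,\epsilon(\alpha,u)$ whenever $M\ge M_0$ and $n\ge n_0$. Here $M_0$ depends only on $\alpha$, while $c$ and $n_0$ depend only on $\alpha$ and $u$.*

Proofs are collected in the Appendix.

The first term in (1) is the resolution of deconvolution with normal errors of variance $\sigma^2$; compare Carroll & Hall (1988). Ignorance of $\beta$ thus acts like a measurement error in $W$ of variance $(p/n)^u$, although the model contains no normal variable. The second term is the resolution of polynomials of degree $K$ under the weight $\exp(-|x|^\alpha)$; see Lubinsky (2007). It tends to zero with increasing degree exactly when $\alpha\ge1$, the range in which the tail condition makes a distribution determined by its moments.

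**COROLLARY 1.** *Let $n\to\infty$ with $p\ge n$. For the least squares seed and $M\ge M_0$, $\mathcal R(\alpha,u)\to0$ if and only if the condition in Table 1 holds. The condition is sufficient for every $d$ and $T$.*

Table 1. *Conditions for uniformly consistent estimation of the summary plot*

| Predictor tails | $u<\infty$ | $u=\infty$ |
|---|---|---|
| $0\le\alpha<1$ | $p=o\{n(\log n)^{1/u}\}$ | $\log(p/n)=o(\log\log n)$ |
| $1\le\alpha\le2$ | $\log(p/n)=o(\log n)$ | $\log(p/n)=o(\log n)$ |

Every entry allows $p/n\to\infty$. In particular, under Condition 1 and coverage, the plot is estimable whenever $p/n$ is bounded, with no restriction on the envelope.

## 3. ESTIMATION WITHOUT MATRIX INVERSION

### 3.1. Polynomials in an iterated seed

Under Condition 3 with $u<\infty$, $\beta$ is a linear combination of $\nu_l=\Sigma^l\nu$, for $l=0,\ldots,u-1$. These matrices cannot be estimated consistently, but polynomials in their entries have unbiased estimators. Kong & Valiant (2018) used this fact for $\nu^T\Sigma^j\nu$, and Chang & Kuchibhotla (2026) study related U-statistic corrections for smooth functionals. We need degrees as large as $n^{2/3}$, and therefore a variance bound that does not deteriorate with the degree.

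Write a polynomial on $\mathbb C^D$ as $f(\zeta)=\sum_jf_j(\zeta,\ldots,\zeta)$, where $f_j$ is symmetric and $j$-linear. Given $\xi_1,\ldots,\xi_N\in\mathbb C^D$, let $\mathcal Uf$ be the sum over $j$ of the average of $f_j(\xi_{i_1},\ldots,\xi_{i_j})$ over distinct indices. Let $Z$ be uniform on the unit sphere of $\mathbb C^D$.

**LEMMA 1.** *Let the $\xi_i$ be independent and identically distributed with mean $a$, and suppose that $E|b^T(\xi_1-a)|^2\le\tau^2\|b\|^2$ for all $b\in\mathbb C^D$. If $f$ has degree at most $\min(N/2,D)$ and $r^2\ge4\tau^2D/N$, then*
$$E|\mathcal Uf|^2\le E|f(a+rZ)|^2.\tag{2}$$
*Moreover, for every $r>0$, $Ef(a+rZ)=f(a)$ and*
$$E|f(a+rZ)-f(a)|^2\le (r^2/D)\,E\|\nabla f(a+rZ)\|^2.\tag{3}$$

Complex perturbations are familiar in unbiased estimation under normality (Stefanski, 1989). Inequality (2) needs only second moments, and it can be iterated.

Split the data into subsamples $0,\ldots,u$ of size $N=\lfloor n/(u+1)\rfloor$. Let $f$ be a polynomial in $\zeta_0,\ldots,\zeta_{u-1}\in\mathbb C^{p\times d}$. For $l=u-1,\ldots,1$ in turn, eliminate $\zeta_l$ by applying $\mathcal U$ in that variable, with $\xi_i=X_iX_i^T\zeta_{l-1}$ from subsample $l$. Finally eliminate $\zeta_0$, with $\xi_i=X_iT(Y_i)^T$ from subsample $0$. No step increases the total degree. Call the result $\mathcal Lf$.

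Now fix real $c_0,\ldots,c_{u-1}$ and put $B=\sum_lc_l\nu_l$. If $F(x,y,w)$ is a polynomial in $w\in\mathbb C^d$, we estimate $\theta=EF(X,Y,B^TX)$ by
$$\hat\theta=\mathcal L\hat f,\qquad \hat f(\zeta)=\frac1N\sum_{i\in\text{subsample }u}F\Big(X_i,Y_i,\sum_lc_l\zeta_l^TX_i\Big).\tag{4}$$

**THEOREM 2.** *Assume Condition 1, $p\ge n$ and $N\ge2$. Suppose that $F$ has degree at most $N/2$ in $w$, and that $F(X,Y,b^TX)$ is square integrable for every $b\in\mathbb C^{p\times d}$. Let $Z_0,\ldots,Z_{u-1}$ be uniform on the unit sphere of $\mathbb C^{p\times d}$, independent of each other and of $(X,Y)$. There are nonrandom radii $r_l\le C\sigma$ such that, with*
$$\tilde\nu_0=\nu+r_0Z_0,\qquad\tilde\nu_l=\Sigma\tilde\nu_{l-1}+r_lZ_l,\qquad\tilde B=\sum_lc_l\tilde\nu_l,$$
*we have $\|\tilde B\|\le C\sigma$ and*
$$E|\hat\theta-\theta|^2\le\frac{C\sigma^2}{n}\,E\{|F(X,Y,\tilde B^TX)|^2+\|\nabla_wF(X,Y,\tilde B^TX)\|^2\}.$$
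*The constant depends only on $u,d,M$ and a bound for the $|c_l|$.*

### 3.2. Estimating the plot

The estimator has three steps. First, half of the data are used to choose the $c_l$ so that $B$ is close to $\beta$. This involves only the scalars $\operatorname{tr}(\nu^T\Sigma^j\nu)$, for $j\le2u$.

Secondly, we smooth the target. Let $(S_0,S)\in\mathbb R\times\mathbb R^d$ be independent of $(X,Y)$, with finite mean and with characteristic function $\chi$ vanishing outside the unit ball. For a bandwidth $h\le1$, put $h(x)=h\max(1,\|x\|/p^{1/2})$. The dependence on $\|x\|$ prevents outlying predictors from inflating the variance. Let $\mu_h$ be the distribution of $(Y+hS_0,\ B^TX+h(X)S)$, with characteristic function
$$\phi(s,t)=E[\chi\{hs,h(X)t\}\exp(isY+it^TB^TX)].$$
Choose a polynomial $Q(\omega)$ that approximates $e^{i\omega/h}$. We obtain $\hat\phi(s,t)$ by applying (4) to the other half of the data, with
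$$F(x,y,w)=\chi\{hs,h(x)t\}\,e^{isy}\,Q(ht^Tw).\tag{5}$$

Thirdly, $\hat\mu$ is a probability distribution whose characteristic function is close to $\hat\phi$ in $L^2$. The choices of $h$, $Q$ and $\hat\mu$ are specified in the proof of Theorem 1(i).

## 4. LEAST FAVOURABLE REGRESSIONS

For the lower bound we place part of the regression at the end of a chain of $u$ unknown directions. The seed gives weak information about the first direction, and each direction gives weak information about the next. Concealing a moment-matched distribution along a random direction is a device of Diakonikolas, Kane & Stewart (2017). The chain is what produces the exponent $u$.

The concealed variable comes from a polynomial version of the product construction of Ingham (1934). For $0<\alpha\le2$ and an integer $k\ge1$, put
$$h_k=\Big(8e\sum_{j=1}^kj^{-1/\alpha}\Big)^{-1}.$$
Then $h_k\asymp\psi_\alpha(k)$ and $h_k\le\min(1,k^{1/\alpha-1})$.

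**LEMMA 2.** *There is a symmetric integer-valued variable $J$ such that $|J|\le k$, $\operatorname{pr}(J=0)>0$, $E\{(-1)^JJ^j\}=0$ for $0\le j<k$, and $E\exp(|h_kJ|^\alpha)$ is bounded by an absolute constant.*

Take $0<h\le h_k$ and $V=hJ$. Divide the first $um$ coordinates of $X$ into blocks $X^{(1)},\ldots,X^{(u)}$ of size $m=\lfloor p/u\rfloor$. The unknown parameter is $\vartheta=(\gamma_1,O_1,\ldots,O_{u-1})$, where $\gamma_1\in\mathbb R^m$ is a unit vector and the $O_l$ are orthogonal matrices. Put $\gamma_{l+1}=O_l\gamma_l$.

Let $G\sim N(0,I_m)$, a random sign $\varepsilon$ and $J$ be independent, and fix $0<\eta\le1/(2u+2)$. Under $P_{\pm,\vartheta}$, an observation has each of the following $u+1$ types with probability $\eta$. Unspecified coordinates are zero.

| Type | Predictors | Response |
|---|---|---|
| $0$ | $X^{(1)}=\varepsilon\gamma_1+(I-\gamma_1\gamma_1^T)G$ | $\varepsilon$ |
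| $l=1,\ldots,u-1$ | $X^{(l)}=G,\quad X^{(l+1)}=-O_lG$ | $0$ |
| $u$ | $X^{(u)}=V\gamma_u+(I-\gamma_u\gamma_u^T)G$ | $\pm(-1)^J$ |

With the remaining probability, the observation is of background type, with $X\sim N(0,I_p)$ and $Y=0$. The two regressions share the predictor distribution and the seed, but their responses have opposite signs on observations of type $u$.

Give the components of $\vartheta$ independent uniform distributions. The next lemma measures what the first $u$ types reveal about $\gamma_u$.

**LEMMA 3.** *Let $\mathcal D$ consist of $N$ observations of each of the types $0,\ldots,u-1$, where $1\le N\le m/11$. Let $\gamma_u'$ be a conditionally independent copy of $\gamma_u$ given $\mathcal D$, and put $q=\gamma_u^T\gamma_u'$. Then, with constants depending only on $u$,*
$$\operatorname{pr}(|q|>x)\le Ce^{-cmx^2}\quad\text{for }x\ge8(N/m)^u,\qquad E(1-q^2)^{-2N}\le16^N.$$

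Observations of type $u$ also carry information about $\gamma_u$. Because $V$ is symmetric given the response, this information is too weak to separate the two regressions.

**THEOREM 3.** *Fix $\alpha\in(0,2]$ and $u<\infty$. There are $\eta>0$ and $n_0$ for which the following holds. Suppose that $p\ge n\ge n_0$, $\sigma^2\le n^{1/4}$, $1\le k\le4L$, $0<h\le h_k$ and*
$$\left\{\frac{\max(2,h^2k)}{2e\sigma^2}\right\}^k\le n^{-3}.\tag{6}$$
*Then the total variation distance between $E_\vartheta P_{+,\vartheta}^{\otimes n}$ and $E_\vartheta P_{-,\vartheta}^{\otimes n}$ is at most $1/4$.*

## 5. DISCUSSION

The results support the view that a regression with a low-dimensional core can be studied when $n<p$, provided the goal is the distribution shown in the summary plot. They also identify a cost of envelope dimension. With fourth moments alone, one partial least squares component permits almost $n\log n$ predictors, two permit almost $n(\log n)^{1/2}$, and an unrestricted envelope permits $n(\log n)^{o(1)}$.

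The rates are logarithmic at best, so only coarse features of the plot can be guaranteed at realistic sample sizes. The estimator uses $u$, $M$ and $\alpha$. For $u=1$, the statistic $\hat\phi$ reduces to elementary symmetric polynomials in inner products between observations. For $u\ge2$ we have no efficient algorithm.

The lower bound is a worst-case statement, proved for the least squares seed. Its sufficient predictor has atoms, its link is discontinuous, and for $u\ge2$ the conditional mean $E(X\mid W)$ is not linear in $W$. We do not know whether the exponent $u$ persists if the linearity condition is imposed in addition to coverage. Finally, Condition 1 excludes regressions in which leading eigenvalues of $\Sigma$ grow with $p$, where faster rates may be possible.

## APPENDIX

### Proofs

*Proof of Lemma 1.* Expand $f(a+\zeta)=\sum_jg_j(\zeta,\ldots,\zeta)$, with $g_j$ symmetric. By multilinearity, $\mathcal Uf$ is the sum over $j$ of the averages of $g_j(\xi_{i_1}-a,\ldots,\xi_{i_j}-a)$. Terms with different index sets are orthogonal (Hoeffding, 1948). The covariance operator of a tensor product of $j$ independent centred factors is at most $\tau^{2j}I$. Hence
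$$E|\mathcal Uf|^2\le\sum_j\binom Nj^{-1}\tau^{2j}\|g_j\|^2\le\sum_jj!\,(2\tau^2/N)^j\|g_j\|^2.$$

Homogeneous polynomials of different degrees are orthogonal on the complex sphere. By unitary invariance, the second moment operator of $Z^{\otimes j}$ is the projection on to symmetric tensors divided by their dimension. Thus $Ef(a+rZ)=f(a)$ and
$$E|f(a+rZ)|^2=\sum_j\frac{j!\,r^{2j}\|g_j\|^2}{D(D+1)\cdots(D+j-1)}.\tag{A1}$$
The denominator is at most $(2D)^j$, which gives (2).

Now apply (A1) to the components of $\nabla f$. For $j\ge1$, the contribution of $g_j$ to $E\|\nabla f(a+rZ)\|^2$ is its contribution to (A1) multiplied by $j(D+j-1)/r^2\ge D/r^2$. This gives (3). □

*Proof of Theorem 2.* Put $D=pd$. Condition 1 and Minkowski's inequality give $E\|b^TX\|^4\le M\|b\|^4$ for all $b\in\mathbb C^{p\times d}$. By the Cauchy–Schwarz inequality, Lemma 1 applies to $XT(Y)^T$ with $\tau^2=M$, and to $XX^T\zeta$ with $\tau^2=M\|\zeta\|^2$. Also $\|\nu\|\le M$. Define
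$$r_0=(4MD/N)^{1/2},\quad a_0=M+r_0,\qquad r_l=r_0a_{l-1},\quad a_l=Ma_{l-1}+r_l.$$
Then $\|\tilde\nu_l\|\le a_l$ and $r_l\le a_l\le C(p/n)^{(l+1)/2}\le C\sigma$.

Let $g$ be any polynomial of degree at most $N/2$. In $E|\mathcal Lg|^2$, condition on subsamples $1,\ldots,u-1$ and apply (2) to the elimination of $\zeta_0$. This replaces that elimination by evaluation at $\tilde\nu_0$. Next condition on $Z_0$ and subsamples $2,\ldots,u-1$, and apply (2) to the elimination of $\zeta_1$. Its inputs now have mean $\Sigma\tilde\nu_0$, and $\tau^2\le Ma_0^2$. Continuing in this way gives
$$E|\mathcal Lg|^2\le E|g(\tilde\nu)|^2,\qquad\tilde\nu=(\tilde\nu_0,\ldots,\tilde\nu_{u-1}).$$

Put $f=E\hat f$. The operator $\mathcal L$ is linear and fixes constants. Conditioning on subsample $u$ and taking $g=\hat f-\theta$, we obtain
$$E|\hat\theta-\theta|^2\le E|\hat f(\tilde\nu)-\theta|^2\le N^{-1}E|F(X,Y,\tilde B^TX)|^2+E|f(\tilde\nu)-\theta|^2.$$
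By Lemma 1, applied to each $Z_l$ in turn, $Ef(\tilde\nu)=\theta$. The Efron–Stein inequality, (3) and the chain rule bound the last term by $C\sigma^2D^{-1}E\|\nabla f(\tilde\nu)\|^2$.

Finally, $\nabla_{\zeta_l}f=c_lE\{X(\nabla_wF)^T\}$. For every square integrable complex vector $A$, Bessel's inequality gives $\|E(XA^T)\|^2\le ME\|A\|^2$. Since $D\ge n$, the result follows. □

*Proof of Theorem 1(i).* Write $\epsilon=\epsilon(\alpha,u)$. Since $\epsilon\ge cL^{-1/2}$ and the loss is at most $2$, we may assume that $n$ is large and that $\epsilon$ is below any prescribed constant. Then either $\sigma^2\le L$, or $K$ is large and $\sigma^2\le Ln^{1/K}$. In both cases $\sigma^2\le n^{1/8}$.

*Step 1: the coefficients.* Let $\lambda_1,\lambda_2,\ldots$ be the at most $u$ eigenvalues singled out by Condition 3. The polynomial $\{1-\prod_j(1-x/\lambda_j)\}/x$ has degree less than $u$ and equals $1/x$ at each $\lambda_j$. Its coefficients therefore give $B=\beta$, and they lie in the box $\max_l|c_l|\le(1+M)^u$.

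The criterion $H(c)=\|\sum_lc_l\Sigma^{l+1}\nu-\nu\|^2$ thus has minimum zero on this box. It is a linear function of the quantities
$$m_j=\operatorname{tr}(\nu^T\Sigma^j\nu)=E\{T(Y)^T\nu_j^TX\},\qquad 0\le j\le2u.$$
Apply Theorem 2 with $j+1$ in place of $u$ and $F=T(y)^Tw$. It estimates $m_j$ with mean squared error at most $C(p/n)^{2j+2}/n$.

Substitute these estimates to form $\hat H$, and minimize $\hat H$ over the box. The resulting $B$ satisfies $\|B-\beta\|^2\le2M^2\sup|\hat H-H|$, and so
$$E\|B-\beta\|^2\le C(p/n)^{2u+1}n^{-1/2}\le C\sigma^6n^{-1/2}\le Cn^{-1/8}.$$
The expected distance between $\mu$ and the distribution of $(Y,B^TX)$ is therefore $o(\epsilon)$. From now on we condition on the first half of the data. The remaining steps use only Conditions 1 and 2 and the bound on the $c_l$.

*Step 2: reduction to polynomial approximation.* Fix $(s,t)$. The function (5) vanishes outside the event $\mathcal E=\{h(X)\|t\|\le1\}$. On this event, $h\|t\|\le1$ and $h\|t\|\|X\|\le p^{1/2}$. Put $\Omega=ht^TB^TX$ and $\tilde\Omega=ht^T\tilde B^TX$. Then
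$$\tilde\Omega-\Omega=\sum_lr_l\operatorname{tr}(A_l^TZ_l),\qquad A_l=h\sum_{j\ge l}c_j\Sigma^{j-l}Xt^T,$$
and $\|A_l\|\le Cp^{1/2}$ on $\mathcal E$. A uniform unit vector $U\in\mathbb R^{2pd}$ satisfies $E\exp(a^TU)\le\exp\{\|a\|^2/(4pd)\}$. Consequently, on $\mathcal E$,
$$E[\exp\{x\operatorname{Im}(\tilde\Omega-\Omega)\}\mid X]\le\exp(C\sigma^2x^2),\qquad x\in\mathbb R,\tag{A2}$$
and the same holds for the real part. If $\alpha\ge1$, this and Condition 2 give, for $j\ge1$,
$$\{E(|\Omega|^j1_{\mathcal E})\}^{1/j}\le Cj^{1/\alpha},\qquad\{E(|\tilde\Omega|^j1_{\mathcal E})\}^{1/j}\le C(j^{1/\alpha}+\sigma j^{1/2}).\tag{A3}$$

We shall find $h\asymp\epsilon$ and a polynomial $Q$ of degree at most $n^{2/3}$ such that
$$E\{|Q(\Omega)-e^{i\Omega/h}|1_{\mathcal E}\}\le Ch^{d+2},\qquad E[\{|Q(\tilde\Omega)|^2+|Q'(\tilde\Omega)|^2\}1_{\mathcal E}]\le Cn^{1/2}.\tag{A4}$$
Theorem 2 then gives, uniformly in $(s,t)$,
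$$E|\hat\phi(s,t)-\phi(s,t)|^2\le Cn^{-3/8}+Ch^{2d+4}\le Ch^{2d+4}.\tag{A5}$$

*Step 3: the polynomial.* Let $e_k(x)=\sum_{j=0}^kx^j/j!$. There are three cases.

(a) Suppose that $\epsilon=\sigma L^{-1/2}$. Take $h=A\epsilon$ for a large constant $A$, $k=\lfloor n^{2/3}\rfloor$ and $Q(\omega)=e_k(i\omega/h)$. Here $p\le nL$. On $\mathcal E$, both $|\Omega|/h$ and $|\tilde\Omega|/h$ are at most $C\sigma p^{1/2}/h\le Cn^{1/2}L=o(k)$. At these arguments, $Q$ and $hQ'$ therefore differ from $e^{i\omega/h}$ and $ie^{i\omega/h}$ by at most $1/n$. By (A2),
$$E(|e^{i\tilde\Omega/h}|^21_{\mathcal E})\le\exp(C\sigma^2/h^2)=n^{C/A^2}\le n^{1/4}$$
for large $A$. Since $h^{-2}\le L$, (A4) holds.

(b) Suppose that $\alpha>1$ and $\epsilon=\psi_\alpha(K)$. Take $k=\lfloor aK\rfloor$, $h=Ak^{1/\alpha-1}$ and $Q(\omega)=e_k(i\omega/h)$, with $a$ small and $A$ large. By (A3), the first quantity in (A4) is at most
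$$E(|\Omega/h|^{k+1}1_{\mathcal E})/(k+1)!\le(C/A)^{k+1}\le2^{-k}\le Ch^{d+2}.$$
The $L^{2k}$ norm of $\tilde\Omega1_{\mathcal E}/h$ is at most $kb$, where $b=C(1+\sigma k^{1/2-1/\alpha})\ge1$. Minkowski's inequality bounds the $L^2$ norms of $Q(\tilde\Omega)1_{\mathcal E}$ and $hQ'(\tilde\Omega)1_{\mathcal E}$ by $\sum_{j\le k}(kb)^j/j!\le(eb)^k$.

Now $\sigma^2k^{1-2/\alpha}\le zL/k\le2a^{-1}z\log(e+z)$. It follows that
$$\log\{(eb)^{2k}\}\le aL\{2+\log(C/a)\}\le L/4$$
for small $a$, which proves (A4).

(c) Suppose that $\alpha=1$ and $\epsilon=\psi_1(K)$. Choose a constant $\tau>0$ such that $E(e^{\tau|\Omega|}1_{\mathcal E})\le C$. Define polynomials $\pi_j$ of degree at most $j$, which are rescaled Mittag-Leffler polynomials, by
$$\exp(i\tau\omega\operatorname{artanh}x)=\sum_j\pi_j(\omega)x^j,\qquad|x|<1.$$
Take $k=\lfloor K^{1/2}\rfloor$, $h=4/(\tau\log k)$, $x_0=\tanh\{1/(\tau h)\}$ and $Q=\sum_{j\le k}x_0^j\pi_j$. At $x_0$ the full series equals $e^{i\omega/h}$, and $1-x_0\ge k^{-1/2}$.

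Since $|\operatorname{Im}\operatorname{artanh}x|<1$ on the unit disc, Cauchy's estimate gives $|\pi_j(\omega)|\le e^{\tau|\omega|}$ for real $\omega$. The first quantity in (A4) is thus at most $Ck^{1/2}\exp(-k^{1/2})\le Ch^{d+2}$.

For complex $\omega$, Cauchy's estimate on $|x|=1/(2+2|\omega|)$ gives $|Q(\omega)|\le C^k(1+|\omega|)^k$. A further Cauchy estimate gives a bound of the same form for $Q'$. By (A3), the second quantity in (A4) is at most $(C\sigma k)^{2k}$. As $\sigma^2=zL$, its logarithm is at most
$$k(L/K+2\log L+C)\le LK^{-1/2}+o(L)\le L/2.$$

*Step 4: the distribution.* Let $\mathcal G$ be the set of distributions on $\mathbb R^{d+1}$ with first absolute moment at most $C_1$ and characteristic function vanishing outside the ball of radius $1/h$. For a suitable constant $C_1$, it contains $\mu_h$. Choose $\hat\mu\in\mathcal G$ to minimize, to within $1/n$, the $L^2$ distance between its characteristic function and $\hat\phi$. A countable dense subset permits a measurable choice.

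By (A5) and Plancherel's identity, the densities of $\hat\mu$ and $\mu_h$ have expected $L^2$ distance at most $Ch^{(d+3)/2}$. Apply the Cauchy–Schwarz inequality inside the ball of radius $1/h$ and Markov's inequality outside it. The expected $L^1$ distance is then at most $Ch$.

Finally, the distance from $\mu_h$ to the distribution of $(Y,B^TX)$ is at most $CE\{h(X)\}\le Ch$. Together with Step 1, this proves the bound. □

*Proof of Lemma 2.* For odd $N$, the function $D_N(x)=\sin(N\arcsin x)/(Nx)$ is an even polynomial of degree $N-1$. It satisfies $D_N(0)=1$ and $|D_N(x)|\le\min\{1,1/(N|x|)\}$ on $[-1,1]$.

Put $a_0=1/8$ and $a_j=eh_kj^{-1/\alpha}$ for $1\le j\le k$, so that $\sum_ja_j=1/4$. Let $N_j$ be the least odd integer not below $ka_j$. Then $N_j-1\le2ka_j$, so $\Pi(x)=\prod_{j=0}^kD_{N_j}(x/k)$ has degree at most $k/2$. Define
$$\operatorname{pr}(J=i)\propto\binom{2k}{k+i}\Pi(i)^2,\qquad|i|\le k.$$
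A finite difference of order $2k$ annihilates polynomials of lower degree, which gives the moment identities.

For $1\le j\le|h_ki|^\alpha$, the $j$th factor of $\Pi(i)$ is at most $1/e$ in absolute value. All these factors are present, because $(h_kk)^\alpha\le k$. Comparing with the mass at zero, and using also the factor with $j=0$, we find that
$$\operatorname{pr}(J=i)\le\Pi(i)^2\le\min(1,64/i^2)\exp(2-2|h_ki|^\alpha).$$
Summation over $i$ gives the exponential moment bound. □

*Proof of Lemma 3.* Let $P_0$ project on to the span of the first blocks of the type $0$ observations. For $l\ge1$, let $P_l$ project on to the span of the vectors $G$ in the observations of type $l$. The data of type $0$ determine $P_0\gamma_1$, and those of type $l$ determine $O_lP_l$. Each type involves just one component of $\vartheta$.

By rotational invariance, a conditionally independent copy of $\vartheta$ is given by $\gamma_1'=H_0\gamma_1$ and $O_l'=O_lH_l$. Here the $H_l$ are drawn independently and uniformly from the orthogonal matrices that fix the range of $P_l$ pointwise. Writing $q_l=\gamma_l^T\gamma_l'$, we have
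$$q_1=\gamma_1^TH_0\gamma_1,\qquad q_{l+1}=\gamma_l^TH_l\gamma_l'.$$
Each of these has the form
$$a^THa'=a^TPa'+\|(I-P)a\|\,\|(I-P)a'\|\,U,\tag{A6}$$
where $a$ and $a'$ are unit vectors, and $U$ is a coordinate of a uniform unit vector in $\mathbb R^{m-N}$, independent of $(P,a,a')$. In particular, $\operatorname{pr}(|U|>x)\le2e^{-cmx^2}$.

After multiplication by their responses, the type $0$ predictors have Gram matrix $11^T+A$, where $A$ is $N\times N$ Wishart with $m-1$ degrees of freedom. Since $1^TA^{-1}1$ is distributed as $N/\chi^2_{m-N}$,
$$\|P_0\gamma_1\|^2=1^T(11^T+A)^{-1}1\sim N/(N+\chi^2_{m-N}).$$
This is at most $4N/m$, except with probability $e^{-cm}$.

For $l\ge1$, $P_l$ is a uniform projection of rank $N$, independent of $(\gamma_l,\gamma_l')$. Concentration on the sphere and polarization give
$$\operatorname{pr}\{|\gamma_l^TP_l\gamma_l'-(N/m)q_l|>x\}\le Ce^{-cmx^2}.$$
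Iterating (A6), we obtain $|q_u|\le4(N/m)^u+2ux$ except with probability $Ce^{-cmx^2}$, for $0<x\le1$. This proves the first assertion.

At the last step of the recursion,
$$1-q^2=\min_x\|Ha'-xa\|^2\ge\min_x\|(I-P)(Ha'-xa)\|^2=\|(I-P)a'\|^2(1-U^2).$$
The two factors are independent. The reciprocal of each is distributed as $1+A_1/A_2$, with $A_1$ and $A_2$ independent. Here $A_1$ is $N$, $\chi^2_N$ or $\chi^2_1$, and $A_2$ is chi-squared with at least $m-N-1$ degrees of freedom. The formulae for chi-squared moments bound the $L^{2N}$ norms of $A_1$ and $1/A_2$ by $5N$ and $1/(m-5N-1)\le1/(5N)$. Each reciprocal therefore has $L^{2N}$ norm at most $2$, which proves the second assertion. □

*Proof of Theorem 3.* Put $N=\lceil2\eta n\rceil$ and $q_0=1/(2e^2\sigma^2)$. For large $n$, $N/m\le6u\eta n/p$. By taking $\eta$ small we can therefore make $N/m$ as small as required and ensure that $q_0\ge8(N/m)^u$.

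For $0<r<1$, replace $V$ in the predictor of type $u$ by an $N(rV,1-r^2)$ variable. Our bounds will not depend on $r$. Total variation is lower semicontinuous under weak convergence, so the theorem will follow on letting $r\uparrow1$.

*Step 1: changing one observation.* Revealing additional variables cannot decrease total variation, so we reveal the types. Background observations can then be discarded. With probability $1-o(1)$, each other type occurs at most $N$ times.

Change the sign convention in the observations of type $u$ one at a time. When changing one of them, reveal $|V|$ for all the others; this determines their responses. By the triangle inequality, the required distance is at most
$$o(1)+N\delta.\tag{A7}$$
Here $\delta$ is the expected total variation distance between the two predictive distributions of a single observation of type $u$, given $\mathcal D$ and $N$ further pairs $(v_i,x_i)=(|V_i|,X_i^{(u)})$.

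Let $\Phi$ be the standard normal distribution on $\mathbb R^m$, let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and write $\gamma=\gamma_u$. Mehler's formula states that, for $|\rho|<1$,
$$\mathcal M_\rho(v,w)=\sum_j\frac{\rho^j\mathrm{He}_j(v)\mathrm{He}_j(w)}{j!}=(1-\rho^2)^{-1/2}\exp\left\{\frac{2\rho vw-\rho^2(v^2+w^2)}{2(1-\rho^2)}\right\}.$$
Given $V=v$ and $\gamma$, the block $X^{(u)}$ has density $\mathcal M_r(v,\gamma^Tx)$ relative to $\Phi$. For unit vectors with $q=\gamma^T\gamma'$,
$$\int\mathcal M_r(v,\gamma^Tx)\,\mathcal M_r(w,\gamma'^Tx)\,d\Phi(x)=\mathcal M_{r^2q}(v,w).\tag{A8}$$

Let $\langle\cdot\rangle$ denote averaging over independent draws $\gamma,\gamma'$ from the posterior distribution given $\mathcal D$ and the $N$ pairs. Put $g(w)=E\{(-1)^J\mathcal M_r(V,w)\}$. The predictive distance equals $\int|\langle g(\gamma^Tx)\rangle|\,d\Phi(x)$. By the Cauchy–Schwarz inequality, it is at most $\langle\kappa(q)\rangle^{1/2}$, where
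$$\kappa(q)=\sum_{j\ge k}\frac{(r^2q)^j}{j!}\,[E\{(-1)^J\mathrm{He}_j(V)\}]^2.$$
The terms with $j<k$ vanish by Lemma 2.

*Step 2: small inner products.* Put $\rho=1/\max(2,h^2k)$. Condition (6) says that $(eq_0/\rho)^k\le n^{-3}$, and in particular $q_0<\rho$. Since $|V|\le hk$, for $|q|\le q_0$ we have
$$|\kappa(q)|\le(q_0/\rho)^kE\mathcal M_\rho(V,V)\le2(q_0/\rho)^ke^{\rho h^2k^2}\le2n^{-3}.\tag{A9}$$
For all $|q|<1$, the same formula gives $|\kappa(q)|\le(1-q^2)^{-1/2}e^{k^2}$.

*Step 3: large inner products.* We use a conditional second moment argument of the kind employed for spiked models by Banks et al. (2018). Given the $v_i$, the likelihood of the $x_i$ relative to $\Phi^{\otimes N}$ is
$$\ell_\gamma=\prod_{i=1}^N\tfrac12\{\mathcal M_r(v_i,\gamma^Tx_i)+\mathcal M_r(-v_i,\gamma^Tx_i)\}.$$
By (A8), with $\bar q=r^2q$,
$$\int\ell_\gamma\ell_{\gamma'}\,d\Phi^{\otimes N}=\prod_i(1-\bar q^2)^{-1/2}\exp\Big(\frac{-\bar q^2v_i^2}{1-\bar q^2}\Big)\cosh\Big(\frac{\bar qv_i^2}{1-\bar q^2}\Big)\le(1-q^2)^{-N/2}\exp\Big\{q^2\sum_i(1+v_i^4)\Big\}.$$
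For $|\bar q|\le1/2$ the inequality uses $\cosh x\le e^{x^2/2}$. For $|\bar q|>1/2$ it uses $\cosh x\le e^{|x|}$ and $v_i^2/2\le q^2(1+v_i^4)$.

Let $\bar\ell=E(\ell_\gamma\mid\mathcal D)$, with the pairs held fixed. Choose $C_1\ge2+EV^4$, depending only on $\alpha$. Let $\mathcal A$ be the event that $\sum_i(1+v_i^4)\le C_1N$ and $\bar\ell\ge n^{-2}$. Given $\mathcal D$ and the $v_i$, the $x_i$ have density $\bar\ell$. This and Hoeffding's inequality give
$$\operatorname{pr}(\mathcal A^c)\le n^{-2}+\exp(-2N/k^8).$$

The posterior has density $\ell_\gamma/\bar\ell$ relative to the distribution of $\gamma$ given $\mathcal D$. Integrating over the $x_i$, and using $1/\bar\ell\le n^2$ on $\mathcal A$, we obtain
$$E\{1_{\mathcal A}\langle|\kappa(q)|1_{|q|>q_0}\rangle\}\le n^2e^{k^2}E_0\{1_{|q|>q_0}(1-q^2)^{-N}e^{C_1Nq^2}\},\tag{A10}$$
where under $E_0$ the variable $q$ has the distribution in Lemma 3.

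On $q_0<|q|\le1/2$, the integrand is at most $\exp\{(C_1+2)Nq^2\}$. For small $N/m$, the tail bound in Lemma 3 shows that this range contributes at most $Ce^{-cmq_0^2}$. On $|q|>1/2$, both parts of Lemma 3 and the Cauchy–Schwarz inequality give the bound $C4^Ne^{C_1N-cm}\le Ce^{-cm/2}$. Since $mq_0^2\ge cn^{1/2}$ and $k\le4L$, the right-hand side of (A10) is $o(n^{-3})$.

Combining this with (A9) and Jensen's inequality gives
$$\delta\le\operatorname{pr}(\mathcal A^c)+(3n^{-3})^{1/2}=O(n^{-3/2}).$$
Hence (A7) tends to zero, uniformly under the stated conditions. □

*Proof of Theorem 1(ii).* If $\alpha=0$, use the construction for $\alpha=1/2$, which has the same rate. If $\sigma^2>n^{1/4}$, choose the blocks as though $p$ were $\lfloor n^{1+1/(4u)}\rfloor$. At that dimension $\epsilon(\alpha,u)\asymp1$ already. The additional coordinates are nonzero only in background observations, so they do not affect Theorem 3. We may thus suppose that $\alpha>0$ and $\sigma^2\le n^{1/4}$.

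*Step 1: choice of $k$ and $h$.* If $\alpha<1$, or if $\alpha\ge1$ and $z\le e^4$, take $k=\lceil3L\rceil$ and $h^*=\min(h_k,\sigma k^{-1/2})$. For $h\le h^*$, the expression in braces in (6) is at most $1/e$.

Otherwise take $k=\lceil3L/\log z\rceil\le L$ and $h^*=h_k$. For $h\le h^*$ we have $h^2k\le L^{2/\alpha-1}$, so the expression in braces is at most $1/z$.

In both cases (6) holds for every $h\le h^*$, and $h^*\ge c\,\epsilon(\alpha,u)$.

*Step 2: the envelope.* Let $\bar\gamma_l\in\mathbb R^p$ have $\gamma_l$ in block $l$ and zeros elsewhere. We have $E(X)=0$, and the symmetry of $J$ gives $\nu=\eta\bar\gamma_1$. The span of $\bar\gamma_1,\ldots,\bar\gamma_u$ is invariant under $\Sigma$. In this basis $\Sigma$ acts as the tridiagonal matrix
$$\Gamma=\{1-(u+1)\eta\}I_u+\eta\Big\{e_1e_1^T+\sum_{l<u}(e_l-e_{l+1})(e_l-e_{l+1})^T+E(V^2)\,e_ue_u^T\Big\},$$
where $e_1,\ldots,e_u$ are the coordinate vectors. Hence $\beta=\sum_lb_l\bar\gamma_l$, with $b=\eta\Gamma^{-1}e_1$, and at most $u$ eigenspaces fail to be orthogonal to $\beta$. The vector $b$ depends on neither $\vartheta$ nor the sign.

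Cramer's rule gives $b_u=\eta^u/\det\Gamma\ge c$, and $b_u\le1$ because $\Gamma\ge I/2$. Solving rows $u,\ldots,2$ of $\Gamma b=\eta e_1$ in turn shows that $b_1>\cdots>b_u$. It also shows that $b_1/b_u$ is an affine function of $h^2$ with positive constant term. We can therefore choose $h\in[h^*/2,h^*]$ so that $b_1/b_u\ne hi$ for every integer $|i|\le k$.

Now $W=b_1\varepsilon$ for type $0$ and $W=b_uhJ$ for type $u$, and these two sets of values are disjoint. For all other types, $W$ is a nondegenerate normal variable and $Y=0$. Thus $Y$ is almost surely a function of $W$.

*Step 3: the central subspace.* To ensure that $S_{Y|X}$ exists, mix $P_{\pm,\vartheta}$ with a component of weight $n^{-2}$ under which $X\sim N(0,I-\beta\beta^T/\|\beta\|^2)$ and $Y=\pm1$. This multiplies both $\Sigma\beta$ and $\nu$ by $1-n^{-2}$, so it preserves $\beta$. It also preserves the invariant subspace. The new component has $W=0$ and the response belonging to $J=0$, so $Y$ remains a function of $W$.

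If a subspace does not contain $\beta$, the projections of $X$ on to it have equivalent distributions under the new component, where $Y\ne0$, and under the background, where $Y=0$. Then $Y$ is not a function of that projection, although it is a function of $X$. Such a subspace is not a dimension reduction subspace, and so $S_{Y|X}=\operatorname{span}(\beta)$.

We have $\Sigma\ge I/4$ and $|Y|\le1$. For each type and each unit vector $a$, $|a^TX|$ is at most $1+|V|$ plus the absolute value of a centred normal variable with variance at most $2$. By Lemma 2, the regressions belong to $\mathcal P(\alpha,u)$ for all $M\ge M_0(\alpha)$.

*Step 4: separation.* The distributions $\mu_\pm$ of $(Y,W)$ do not depend on $\vartheta$. The test function
$$(y,w)\mapsto\frac{hb_u}{2\pi}\max\{-1,\min(y,1)\}\cos\Big(\frac{\pi w}{hb_u}\Big)$$
shows that $\operatorname{dist}(\mu_+,\mu_-)\ge\eta hb_u/\pi\ge c\,\epsilon(\alpha,u)$. By Theorem 3, the two mixture distributions of the sample are within $1/4+2/n\le1/2$ in total variation. By the triangle inequality, every estimator has average risk at least $\operatorname{dist}(\mu_+,\mu_-)/4$ under these two mixtures. □

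*Proof of Corollary 1.* For $u<\infty$, the conditions in Table 1 are equivalent to $\epsilon(\alpha,u)\to0$, so Theorem 1 applies.

For $u=\infty$, they are equivalent to $\epsilon(\alpha,j)\to0$ for every finite $j$. Necessity follows because $\mathcal P(\alpha,j)\subseteq\mathcal P(\alpha,\infty)$ and $M_0$ does not depend on $j$.

For sufficiency, take $B=M^{-1}\sum_{l<j}(I-\Sigma/M)^l\nu$. Its coefficients are known, and $\|B-\beta\|\le M^2(1-M^{-2})^j$. Steps 2 to 4 of the proof of Theorem 1(i) give
$$\mathcal R(\alpha,\infty)\le C_j\,\epsilon(\alpha,j)+M^{5/2}(1-M^{-2})^j.$$
Let $n\to\infty$ and then $j\to\infty$. □
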